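# Tightening Upper Bounds on the Partition Function Beyond All Hypertrees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan, Peng and Shashua showed how to compute and tighten fractional covering upper bounds on the partition function over general region graphs. They chose this family because the tightening step for hypertree bounds is NP-hard. We extend their result to a larger family, the flow coverings, which contains all fractional coverings and all mixtures of junction trees. The tightest flow covering bound can be computed in polynomial time. Hence, for every fixed $k$, a bound at least as tight as the best mixture of width-$k$ hypertrees is available in polynomial time. When degrees, table sizes and potentials are bounded, a message-passing algorithm reaches any fixed accuracy per variable in linear time. We also construct models on which the new bound has an arbitrarily smaller error than every mixture of fractional coverings, hypertrees and conditional entropy decompositions on the same regions.

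## 1 Introduction

A graphical model describes a distribution over many variables through interactions among a few variables at a time. Its normalizing constant, the partition function, is needed to evaluate probabilities and to learn parameters. This constant is #P-hard to compute, so one looks for bounds that can be computed efficiently.

Variational upper bounds replace the entropy by a weighted sum of local entropies, and tightening is the search for the best weights. Wainwright, Jaakkola and Willsky [20] solved the tightening problem for mixtures of spanning trees. They observed that their method stops at hypertrees of width two or more, where it needs a maximum weight hypertree, an NP-hard problem [10]. Hazan, Peng and Shashua [7] avoided this obstacle by using fractional coverings, whose bounds they compute and tighten by message-passing on any region graph. The price is that all weights must be non-negative. This excludes even the entropy $H(x_1,x_2)+H(x_2,x_3)-H(x_2)$ of a Markov chain.

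In this paper we show that this price is unnecessary. We replace the covering constraint of each variable by the requirement that a unit of flow can reach it through the region graph. The resulting family allows negative weights and contains every fractional covering and every hypertree. We extend the dual program and the convergent block descent of [7] to this family, and prove that its tightest member can be found in polynomial time. Thus we match or beat the best hypertree bound without ever finding a hypertree.

We first recall the earlier bounds, then define flow coverings and state the main theorem. The following sections compute the bounds, tighten them, and show that the gain can be arbitrarily large.

## 2 Notations, Problem Setup and Background

Let $x=(x_1,\dots,x_n)$, where each variable has a finite range of size at least two. Let $\mathcal R$ be a family of nonempty subsets of $\{1,\dots,n\}$, called *regions*, that covers all variables. Real-valued potentials $\phi_r$ define the partition function

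$$Z=\sum_x\exp\Big(\sum_{r\in\mathcal R}\phi_r(x_r)\Big).$$

A *region graph* $G$ joins each region $r$ to some of its proper subregions, its children $C(r)$. We write $P(r)$ for the parents of $r$, and $R_i$ for the set of regions containing $i$. We assume that every inclusion between regions is realized by a directed path, as in the Hasse diagram. Adding edges to achieve this can only lower the bounds below.

We use three local parameters:

- $N$ is the largest number of assignments of a region.
- $\Delta$ is the largest number of regions that meet a given region, itself included.
- $\Phi=\max_{r,x_r}|\phi_r(x_r)|$.

The local polytope $L(G)$ consists of the collections of distributions $b_r(x_r)$, called *beliefs*, for which the marginal $b_r|_s$ equals $b_s$ whenever $s\in C(r)$. Put $\langle\phi,b\rangle=\sum_{r,x_r}\phi_r(x_r)b_r(x_r)$. Suppose that $\tilde H(b)\ge H(p)$ whenever $b$ consists of the marginals of a distribution $p(x)$. The Gibbs variational principle then gives

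$$\ln Z\le\max_{b\in L(G)}\big\{\langle\phi,b\rangle+\tilde H(b)\big\}.\tag{1}$$

Three families of such entropy bounds are known. We use the convention $H(b_\emptyset)=0$.

- **Fractional coverings** [1, 14, 7]. Here $\tilde H=\sum_rc_rH(b_r)$, with $c_r\ge0$ and $\sum_{r\in R_i}c_r=1$ for every $i$.
- **Junction trees**, or hypertrees [20]. Take a tree whose nodes are regions, such that the nodes containing any given variable form a nonempty subtree. The separators, which are the intersections of adjacent nodes, must lie in $\mathcal R\cup\{\emptyset\}$. Then $\tilde H$ is the sum of the node entropies minus the sum of the separator entropies.
- **Conditional entropy decompositions** [3]. Choose an order of the variables, and for each $i$ a set $s_i$ of earlier variables with $s_i\in\mathcal R\cup\{\emptyset\}$ and $s_i\cup\{i\}\in\mathcal R$. Then $\tilde H=\sum_i\big(H(b_{s_i\cup\{i\}})-H(b_{s_i})\big)$.

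A *mixture* is a convex combination of entropy bounds. It also gives a bound of the form (1).

## 3 Flow Covering Upper Bounds

Let $E=\{(s,r):s\in C(r)\}$. The *arcs* are the pairs in $E$ together with one *root arc* $(\emptyset,r)$ for each region. Their number $m$ satisfies $m\le\Delta|\mathcal R|\le\Delta^2n$. For non-negative arc weights $w$, write $w_r=w_{\emptyset r}$ and define

$$H_w(b)=\sum_{\text{arcs }(s,r)}w_{sr}\big(H(b_r)-H(b_s)\big),\qquad U(w)=\max_{b\in L(G)}\big\{\langle\phi,b\rangle+H_w(b)\big\}.$$

On $L(G)$ each difference is a conditional entropy. Therefore $H_w$ is concave in $b$ and nondecreasing in $w$, although the total coefficient of $H(b_r)$ may be negative.

For $A\subseteq\mathcal R$, let $\partial A$ be the set of arcs $(s,r)$ with $s\notin A$ and $r\in A$, and let $w(\partial A)$ be their total weight.

**Definition.** An arc $(s,r)$ is *free for $i$* if $r\setminus s\subseteq\{1,\dots,i-1\}$. An *$i$-cut* is a set $A\subseteq\mathcal R$ that contains $R_i$, is closed under taking parents, and has no arc free for $i$ in $\partial A$. The weights $w\ge0$ form a *flow covering* if $w(\partial A)\ge1$ for every $i$ and every $i$-cut $A$.

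To explain the name, consider the network with source $\emptyset$ and sinks $R_i$. Flow may move upward along $(s,r)$ subject to the capacity $w_{sr}$, or without limit if the arc is free for $i$. It may always move downward without limit. The cuts of finite capacity are exactly the $i$-cuts. By the max-flow min-cut theorem, $w$ is a flow covering if and only if each of these $n$ networks carries a unit flow.

Let $W$ be the convex set of flow coverings, and put

$$B=\min_{w\in W}U(w).$$

Truncating weights at $1$ preserves the cut constraints, so the minimum is attained in $[0,1]^m$.

**Theorem 1. (Main Theorem)**

1. *For every model and region graph, $\ln Z\le B$. Moreover, $B$ is at most the bound (1) of every mixture of fractional coverings, junction trees, and conditional entropy decompositions in the order $1,\dots,n$.*
2. *Let $0<\epsilon<1$. For rational potentials, a number in $[B,B+\epsilon]$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$. The algorithm of Fig. 2 computes a number in $[B,B+\epsilon n]$ using $n\cdot\mathrm{poly}(N,\Delta,\Phi,1/\epsilon)$ operations.*
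3. *For every $\Gamma\ge1$ there are a model and a region graph on which*
$$B'-\ln Z>\Gamma\,(B-\ln Z)$$
*for the bound $B'$ of every mixture of fractional coverings, junction trees, and conditional entropy decompositions in arbitrary orders.*

Potentials are given as tables. In operation counts, arithmetic, rounding, $\exp$ and $\ln$ have unit cost. Part 1 follows from Theorems 2 and 3, part 2 from Theorems 7 and 8, and part 3 from Theorem 9.

We begin with validity. For conditioning sets of size at most one, a flow criterion of this kind is due to Im, Moseley, Ngo and Pruhs [9]. Hypertrees require flow to pass through separators of any size.

**Theorem 2.** *If $w\in W$ and $b$ consists of the marginals of $p$, then $H(p)\le H_w(b)$. Consequently $\ln Z\le U(w)$.*

**Proof:** With respect to $p$, put

$$h_i=H(x_i\mid x_1,\dots,x_{i-1}),\qquad g_i(r)=I(x_r;x_i\mid x_1,\dots,x_{i-1}).$$

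The chain rules give $\sum_ih_i=H(p)$ and $\sum_ig_i(r)=I(x_r;x)=H(b_r)$.

The function $g_i$ is monotone under inclusion and takes values in $[0,h_i]$. It vanishes at $\emptyset$ and equals $h_i$ on $R_i$. If $(s,r)$ is free for $i$, then $g_i(s)=g_i(r)$, because the variables in $r\setminus s$ are conditioned on. Hence $A_t=\{r:g_i(r)>t\}$ is an $i$-cut for $0\le t<h_i$.

An arc $(s,r)$ lies in $\partial A_t$ exactly when $g_i(s)\le t<g_i(r)$. Therefore

$$\sum_{\text{arcs }(s,r)}w_{sr}\big(g_i(r)-g_i(s)\big)=\int_0^{h_i}w(\partial A_t)\,dt\ge h_i .$$

Summing over $i$ proves the claim. □

**Theorem 3.** *Every mixture in part 1 of Theorem 1 equals $H_w$ for some $w\in W$.*

**Proof:** Since $W$ is convex, we may treat the three families separately.

For a fractional covering, set $w_r=c_r$ and $w=0$ on $E$. Every $i$-cut has $w(\partial A)\ge\sum_{r\in R_i}c_r=1$.

For a junction tree, choose a root node. For each node $r$, let $s(r)$ be its separator in the direction of the root, with $s(r)=\emptyset$ at the root. Add $1$ to the weight of each arc on an upward path from $s(r)$ to $r$. By telescoping, $H_w$ is the junction tree entropy. An $i$-cut $A$ contains some node of the tree, and we take such a node $r$ closest to the root. Then $s(r)\notin A$, since otherwise the next node toward the root, a superset of $s(r)$, would lie in $A$. So the path from $s(r)$ to $r$ uses an arc of $\partial A$.

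For a conditional entropy decomposition in the order $1,\dots,n$, add $1$ along an upward path from $s_i$ to $s_i\cup\{i\}$ for each $i$. An $i$-cut contains $s_i\cup\{i\}$. It does not contain $s_i$, because $s_i$ is empty or its root arc is free for $i$. Again the path uses an arc of $\partial A$. □

Free arcs were used only for the last family. Junction trees are included regardless of how the variables are numbered.

**Corollary 1.** *Fix $k$, and add to $\mathcal R$ all nonempty sets of at most $k+1$ variables. Then $B$ is computable in polynomial time, in the sense of Theorem 1, and is at most the bound of every mixture of width-$k$ junction trees.*

*Suppose further that $\phi\ge0$, and that under some distribution on these trees each region with $\phi_r\ne0$ lies inside a node with probability at least $\kappa\in(0,1]$. Then $\ln Z\le B\le\kappa^{-1}\ln Z$. The distribution need not be known.*

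**Proof:** We add $O(n^{k+1})$ regions, so the first statement follows from parts 1 and 2 of Theorem 1.

Let $b\in L(G)$, and let $J$ be a junction tree with entropy bound $H_J$. By the junction tree theorem [21], there is a distribution with entropy $H_J(b)$ whose marginals on the nodes of $J$ are given by $b$. Apply the Gibbs principle to this distribution, discard the non-negative potentials that lie in no node, and average over $J$. This gives $\kappa\langle\phi,b\rangle+\mathbb E H_J(b)\le\ln Z$. Since $H_J(b)\ge0$, the bound of the mixture is at most $\kappa^{-1}\ln Z$. □

## 4 Computing Flow Covering Upper Bounds

We compute $U(w)$ through a dual program with one message for each edge of the region graph. Define the soft-max at temperature $t\ge0$ by

$$\operatorname{smax}^t_y g(y)=\max_\nu\big\{\langle\nu,g\rangle+tH(\nu)\big\},$$

where $\nu$ ranges over distributions. For $t>0$ it equals $t\ln\sum_ye^{g(y)/t}$, with maximizer $\nu\propto e^{g/t}$. For $t=0$ it equals $\max g$, and we take $\nu$ uniform on the maximizing arguments.

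Given messages $\mu_{sr}(x_r)$ for $(s,r)\in E$, put

$$\lambda_{sr}(x_s)=\operatorname{smax}^{w_{sr}}_{x_{r\setminus s}}\mu_{sr}(x_r),\qquad \hat\phi_r=\phi_r-\sum_{s\in C(r)}\mu_{sr}+\sum_{p\in P(r)}\lambda_{rp},$$

$$D(w,\mu)=\sum_r\operatorname{smax}^{w_r}_{x_r}\hat\phi_r(x_r).$$

Denote the maximizers in these soft-max operations by $\nu_{sr}(\cdot\mid x_s)$ and $b_r$, respectively.

**Theorem 4.** *The function $D$ is jointly convex in $(w,\mu)$, and $D(w,\mu)\ge U(w)$. A subgradient is given by*

$$\partial_{\mu_{sr}}D=b_s\nu_{sr}-b_r,\qquad \partial_{w_r}D=H(b_r),\qquad \partial_{w_{sr}}D=\sum_{x_s}b_s(x_s)H\big(\nu_{sr}(\cdot\mid x_s)\big).\tag{2}$$

**Proof:** Expanding the soft-max operations shows that $D(w,\mu)$ is the maximum of

$$\langle\phi,b\rangle+\sum_rw_rH(b_r)+\sum_{(s,r)\in E}\Big[\langle b_s\nu_{sr}-b_r,\mu_{sr}\rangle+w_{sr}\sum_{x_s}b_s(x_s)H\big(\nu_{sr}(\cdot\mid x_s)\big)\Big]\tag{3}$$

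over all distributions $b_r$ and all conditional distributions $\nu_{sr}$. Expression (3) is affine in $(w,\mu)$, which gives convexity and (2). If $b\in L(G)$ and $\nu_{sr}$ is the conditional distribution of $b_r$ given $x_s$, then (3) equals $\langle\phi,b\rangle+H_w(b)$. □

Put $\ell=1+\ln N$. The weight entries of (2) lie in $[0,\ln N]$, and two distributions have squared Euclidean distance at most $2$. Hence the subgradient has squared norm at most $m(2+\ln^2N)\le m\ell^2$, and

$$D(w+t\mathbf 1,\mu)\le D(w,\mu)+tm\ln N\qquad(t\ge0).\tag{4}$$

For a linear running time we need nearly optimal messages whose size does not grow with $n$. We obtain them by showing that inconsistent beliefs can be repaired locally. The argument localizes the smoothing idea of Raghavendra and Steurer [18].

**Lemma 1.** *Let $b_r$ be arbitrary distributions, and put $v(b)=\sum_{(s,r)\in E}\|b_r|_s-b_s\|_1$. There is $\tilde b\in L(G)$ with $\sum_r\|\tilde b_r-b_r\|_1\le3N^3\Delta^2v(b)$.*

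**Proof:** Let $v_{sr}$ denote the summands of $v(b)$. Let $\pi_r$ be the density of $b_r$ relative to the uniform distribution, viewed as a function of $x$. We use the $L^1$ norm of the uniform distribution. Let $\mathbb E_S$ average over the variables in $S$. Consistency means $\mathbb E_{r\setminus s}\pi_r=\pi_s$.

The operator $\Pi_S=\prod_{i\in S}(I-\mathbb E_i)\prod_{i\notin S}\mathbb E_i$ has norm at most $2^{|S|}$, and

$$\pi_r=1+\sum_{\emptyset\ne S\subseteq r}\Pi_S\pi_r .$$

Applying $\mathbb E_{r\setminus s}$ keeps the terms with $S\subseteq s$ and removes the others. In particular, $\|\Pi_S\pi_r-\Pi_S\pi_s\|\le2^{|S|}v_{sr}$ for $S\subseteq s$.

For each nonempty $S$, consider the undirected subgraph of $G$ on the regions containing $S$. Choose a representative in each component, and let $r(S)$ represent the component of $r$. The functions

$$\pi'_r=1+\sum_{\emptyset\ne S\subseteq r}\Pi_S\pi_{r(S)}$$

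are consistent and have mean one. Summing along a simple path from $r$ to $r(S)$, for each $S$, gives

$$e_r:=\|\pi'_r-\pi_r\|\le3^{|r|}\sum_{(s,p)\in E:\ s\cap r\ne\emptyset}v_{sp}.$$

Since $3^{|r|}\le N^2$, we obtain $\sum_re_r\le N^2\Delta\,v(b)$.

It remains to restore non-negativity. Put $\delta_r=\min\{1,Ne_r\}$ and

$$\mathcal K=\prod_r\big((1-\delta_r)I+\delta_r\mathbb E_r\big).$$

The factors commute with each other and with all averaging operators. They preserve non-negativity and means, and have norm at most one. Since $\pi'_r\ge-Ne_r$ and $\mathbb E_r\pi'_r=1$, the factor indexed by $r$ already makes $\pi'_r$ non-negative. Thus the functions $\mathcal K\pi'_r$ are the densities of some $\tilde b\in L(G)$.

Factors indexed by regions disjoint from $r$ fix $\pi_r$. Hence

$$\|\mathcal K\pi'_r-\pi_r\|\le e_r+\|\mathcal K\pi_r-\pi_r\|\le e_r+2\sum_{r'\cap r\ne\emptyset}\delta_{r'} .$$

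The sum over $r$ is at most $(1+2N\Delta)\sum_re_r\le3N^3\Delta^2v(b)$. □

**Theorem 5.** *Let $w\in[0,1]^m$ and $0<\eta\le1/2$, and put*

$$M=4N^3\Delta^2\big(\Phi+\Delta\ln(N/\eta)\big).\tag{5}$$

*There are messages with $\|\mu\|_\infty\le M$ and $D(w,\mu)\le U(w)+2\eta m$.*

**Proof:** For every arc, including the root arcs, let $\nu_{sr}$ range over conditional distributions whose entries are at least $\eta/N$. Put

$$\theta_r=\phi_r-\sum_{s\in C(r)\cup\{\emptyset\}}w_{sr}\ln\nu_{sr}.$$

Then $\|\theta\|_\infty\le\Theta:=\Phi+\Delta\ln(N/\eta)$.

Given $b\in L(G)$, choose each $\nu_{sr}$ as $1-\eta$ times the conditional distribution of $b_r$ plus $\eta$ times the uniform distribution. Since $-\ln(1-\eta)\le2\eta$, this gives $\langle\theta,b\rangle\le U(w)+2\eta m$. The quantity $\langle\theta,b\rangle$ is linear in $b$, and convex and continuous in $\nu$. By the minimax theorem, a single $\nu$ satisfies this inequality for all $b\in L(G)$. Fix this $\nu$.

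By Lemma 1, arbitrary distributions $b_r$ satisfy

$$\langle\theta,b\rangle-3N^3\Delta^2\Theta\,v(b)\le U(w)+2\eta m .$$

The term $-3N^3\Delta^2\Theta\,v(b)$ is the minimum of $\sum_E\langle\lambda_{sr},b_s-b_r|_s\rangle$ over $\|\lambda\|_\infty\le3N^3\Delta^2\Theta$. A second use of the minimax theorem gives such a $\lambda$ with

$$\sum_r\max_{x_r}\Big[\theta_r-\sum_{s\in C(r)}\lambda_{sr}+\sum_{p\in P(r)}\lambda_{rp}\Big]\le U(w)+2\eta m.\tag{6}$$

Set $\mu_{sr}=\lambda_{sr}+w_{sr}\ln\nu_{sr}$. Then $\|\mu\|_\infty\le M$, and the soft-max of $\mu_{sr}$ is $\lambda_{sr}$. Thus $\hat\phi_r$ equals the bracket in (6) plus $w_r\ln\nu_{\emptyset r}$. Its soft-max is at most the maximum of the bracket, which proves the theorem. □

For fixed weights, the dual can be minimized by the closed-form block steps of Fig. 1.

> **Computing the bound.** Given $w\ge0$ with all $w_r>0$, and any initial messages, sweep repeatedly over the regions $s\in\mathcal R$:
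>
> 1. Put $g_s=\hat\phi_s-\sum_{r\in P(s)}\lambda_{sr}$. For $r\in P(s)$, put $g_r=\hat\phi_r+\mu_{sr}$.
> 2. Compute
> $$\sigma_r=\operatorname{smax}^{w_r+w_{sr}}_{x_{r\setminus s}}g_r\quad(r\in P(s)),\qquad \tau=\frac{g_s+\sum_{r\in P(s)}\sigma_r}{w_s+\sum_{r\in P(s)}w_r}.$$
> 3. For $r\in P(s)$, set
> $$\mu_{sr}\leftarrow\frac{w_{sr}}{w_r+w_{sr}}(g_r-\sigma_r)+\sigma_r-w_r\tau .$$

Figure 1: *Block descent for fixed weights. When $w=0$ on $E$, this is the algorithm of [7] up to the sign of the messages. The general update follows the norm-product updates of [8].*

**Theorem 6.** *In Fig. 1, $D(w,\mu)$ converges to $U(w)$, and the beliefs converge to the unique maximizer in the definition of $U(w)$.*

**Proof:** After the first sweep, $\mu_{sr}$ depends only on $x_s$ whenever $w_{sr}=0$. Thus $\mu_{sr}=\lambda_{sr}+w_{sr}\ln\nu_{sr}$ on all of $E$. Substituting this into $D$ gives, for every $\bar b\in L(G)$,

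$$D=\langle\phi,\bar b\rangle+H_w(\bar b)+\sum_rw_r\,\mathrm{KL}(\bar b_r\|b_r)+\sum_Ew_{sr}\,\mathrm{KL}(\bar b_r\|\bar b_s\nu_{sr}).\tag{7}$$

Consider the update at $s$, and put $\nu'_{sr}=\exp\big((g_r-\sigma_r)/(w_r+w_{sr})\big)$. This is a conditional distribution, and it is the new $\nu_{sr}$ if $w_{sr}>0$. After the update,

$$\hat\phi_s=w_s\tau,\qquad \hat\phi_r=w_r(\tau+\ln\nu'_{sr})\quad(r\in P(s)).$$

So the new beliefs satisfy $b'_r=b'_s\nu'_{sr}$, and no other beliefs change.

Identity (7) also holds for the star formed by $s$ and its parents, with potentials $g$. Apply it with $\bar b=b'$ before and after the update. The divergences vanish after the update, so $D$ decreases by at least $\sum_rw_r\mathrm{KL}(b'_r\|b_r)$.

Since $D$ is bounded below, Pinsker's inequality shows that the changes in the beliefs tend to zero. Also, $\nu_{sr}$ changes only at the update of $s$. Hence $b_r|_s-b_s\to0$ on $E$, and $b_r-b_s\nu_{sr}\to0$ when $w_{sr}>0$.

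Any limit point $\bar b$ of the beliefs therefore lies in $L(G)$, and the weighted divergences in (7) tend to zero along the corresponding subsequence. This gives $\lim D\le U(w)$, and equality follows from Theorem 4. Finally, (7) with an optimal $\bar b$ shows that $b\to\bar b$. □

This extends the convergence of values and beliefs in [7, Theorem 3] to bounds with coefficients of both signs. The next section optimizes the weights as well, and needs no positivity assumption.

## 5 Tightening Flow Covering Upper Bounds

Since $D$ is jointly convex, we can update weights and messages together. The difficulty is to remain in $W$, which has exponentially many constraints. Even testing membership seems to require $n$ flow computations on the whole graph.

We overcome this by adding a small capacity to every arc. Each region then has its own supply from the source, and the search for flow stays local. When a search fails, it exhibits a small violated cut, and we raise the weights on that cut.

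> **Tightening the bound.** Choose $\eta$ with $1/\eta\ge2$ an integer. Take $M$ from (5) and $T=\lceil(1+NM^2)/\eta^2\rceil$. Start from $w=0$, $\mu=0$. Throughout, let $u_a=\eta\lceil w_a/\eta\rceil+\eta$ for each arc $a$. Repeat $T$ times:
>
> 1. For $i=1,\dots,n$, start from the zero flow in the network of $i$, with capacities $u$ in place of $w$. While the flow has value less than $1$:
>    - Search backward from $R_i$ in the residual network, stopping at the first region whose root arc has spare capacity.
>    - If such a region is found, send $\eta$ along the resulting path.
>    - Otherwise, let $A$ be the set of regions reached, and add $\eta$ to $w_a$ for every $a\in\partial A$.
> 2. Record $D(w+2\eta\mathbf 1,\mu)$.
> 3. Subtract $\eta$ times the subgradient (2) at $(w,\mu)$ from $(w,\mu)$, and replace negative weights by zero.
>
> Output the smallest recorded value.

Figure 2: *Joint optimization of weights and messages. Every recorded value is an upper bound on $\ln Z$.*

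**Theorem 7.** *Every value recorded in Fig. 2 is at least $B$, and the output is at most $B+3\eta m\ell^2$. The number of operations is*

$$O\big(T\,(mN+m\Delta\ell^2+n\Delta/\eta^2)\big).$$

**Proof:** All flows and finite capacities are multiples of $\eta$, so each augmentation is feasible. We always have $w_a+\eta\le u_a\le w_a+2\eta$. Weights only increase during step 1, so at its end $u$ supports all $n$ unit flows. Thus $w+2\eta\mathbf 1\in W$, and each recorded value is at least $B$ by Theorem 4.

Let $w^*\in W\cap[0,1]^m$ attain $B$, take $\mu^*$ from Theorem 5, and put $z^*=(w^*,\mu^*)$. Then

$$D(z^*)\le B+2\eta m,\qquad \|z^*\|_2^2\le m(1+NM^2)\le T\eta^2m .$$

We track the squared distance from $z=(w,\mu)$ to $z^*$.

*Failed searches.* Suppose that a search fails with the set $A$. Downward moves and free arcs are always available in the residual network, so $A$ is an $i$-cut. Every arc of $\partial A$ is saturated, and no other arc joins $A$ to its complement. The current flow value is therefore $u(\partial A)$, and

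$$w(\partial A)+\eta|\partial A|\le u(\partial A)<1\le w^*(\partial A).$$

Raising the weights changes the squared distance by

$$2\eta\big(w(\partial A)-w^*(\partial A)\big)+\eta^2|\partial A|\le-\eta^2|\partial A| .$$

In particular, step 1 terminates.

*Accuracy.* Let $z_t$ be the point at the end of step 1 in round $t$. By the subgradient inequality, and because clipping at zero does not increase the distance to $z^*$, step 3 changes the squared distance by at most

$$-2\eta\big(D(z_t)-D(z^*)\big)+\eta^2m\ell^2 .$$

Let $\Sigma$ be the sum of $|\partial A|$ over all failed searches. The final squared distance is non-negative, so

$$\eta^2\Sigma+2\eta\sum_{t=1}^T\big(D(z_t)-D(z^*)\big)\le2T\eta^2m\ell^2.\tag{8}$$

Hence some $t$ has $D(z_t)\le D(z^*)+\eta m\ell^2$. By (4), the output is at most

$$B+\eta m(2+\ell^2+2\ln N)\le B+3\eta m\ell^2 .$$

*Running time.* Every recorded value is at least $B$, so (4) also gives $D(z_t)-D(z^*)\ge-2\eta m\ell$. Substituting in (8) yields $\Sigma\le6Tm\ell^2$.

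A failed search costs $O(\Delta|A|)$. We have $|A|\le|\partial A|$, since $\partial A$ contains the root arc of every region in $A$. All failed searches together thus cost $O(Tm\Delta\ell^2)$.

A successful search scans the neighbors only of regions whose root arcs are saturated. Each such arc carries at least $\eta$. The root arc flows are non-negative and sum to less than $1$, so there are fewer than $1/\eta$ such regions. The search costs $O(\Delta/\eta)$, and there are $n/\eta$ successful searches in each round. Only arcs that carried flow need to be reset between variables. Finally, steps 2 and 3 cost $O(mN)$ per round. □

Since $m\le\Delta^2n$, the choice $1/\eta=\lceil3\Delta^2\ell^2/\epsilon\rceil$ gives error at most $\epsilon n$. The number of rounds $T$ is then polynomial in $N,\Delta,\Phi,1/\epsilon$ and does not depend on $n$.

For high accuracy we use the ellipsoid method in the following form [5, Theorem 4.3.13]. Let a convex body be given by a membership oracle, an inscribed ball and an enclosing ball. Let a convex function on the ambient space be given by an approximate evaluation oracle. In oracle time polynomial in the input length and $\log(1/\delta)$, one can find a point within distance $\delta$ of the body whose value exceeds by at most $\delta$ the value at any point whose $\delta$-ball lies in the body.

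**Theorem 8.** *For rational potentials and $0<\epsilon<1$, a number in $[B,B+\epsilon]$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

**Proof:** Put $\eta=\epsilon/(4m)$, and let $M'$ be an integer of polynomial bit length that is at least (5). Consider the body

$$\mathcal B=\{(w,\mu):\ w\in W\cap[0,3]^m,\ \|\mu\|_\infty\le M'\}.$$

By Theorems 4 and 5, the minimum of $D$ on $\mathcal B$ lies in $[B,B+\epsilon/2]$. Membership is decided by $n$ maximum flow computations. Every $w\ge\mathbf 1$ is a flow covering, so $\mathcal B$ contains the unit ball around $z_0=(2\cdot\mathbf 1,0)$.

The maximum of (3) extends $D$ to all real $w$, with negative weights acting as zero. This extension is convex, is $\ell\sqrt m$-Lipschitz, and can be evaluated to any precision in polynomial time.

If $z$ minimizes $D$ on $\mathcal B$, the $\delta$-ball around $(1-\delta)z+\delta z_0$ lies in $\mathcal B$. The ellipsoid method therefore returns a point within distance $\delta$ of $\mathcal B$ with value at most

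$$B+\epsilon/2+\delta\big(1+\ell\sqrt m\,\operatorname{diam}\mathcal B\big).$$

Adding $\delta$ to all its weights makes them a flow covering, at a cost of at most $\delta m\ln N$. Choose $\delta$, of polynomial bit length, so that the terms involving $\delta$ total at most $\epsilon/4$. Output an upper approximation to $D$ at the resulting point, with error at most $\epsilon/4$. □

Several orders of the variables can be used at once. Given a list of orders, replace $W$ by the convex hull of the corresponding sets of flow coverings. Membership is then a linear program: split $w$ into one part for each order, with the parts supporting flow values that sum to one. Theorem 8 holds with the same proof, and the bound also dominates all mixtures of conditional entropy decompositions in the listed orders.

## 6 Comparing with Earlier Bounds

We now show that $B$ can be far below all three earlier families, even when they are optimized jointly and over all $n!$ orders. The construction encodes the directed Steiner tree instance of Zosin and Khuller [22] by linear codes.

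**Theorem 9.** *For every integer $d\ge2$ and every prime $q\ge3d^3$, there are a model with $q$-valued variables and a region graph such that*

$$0\le\ln Z\le B\le6d^3\ln q,\qquad B'\ge\tfrac18d^4\ln q$$

*for every bound $B'$ in part 3 of Theorem 1. The regions are closed under taking nonempty subsets.*

**Proof:** *The model.* There are $K=d^2$ colors. Let $\alpha$ range over sets of $d$ colors, and $\beta$ over sets of $d+1$ colors. The variables take values in $\mathbb F_q$ and form disjoint blocks:

- $X_\alpha$ has $2d$ variables of each of the $K$ colors.
- $Y_\beta$ has $d$ variables of each of the $K$ colors.
- $V_\beta$ has one variable of each of the $K$ colors.

There are two types of constraints.

- **Type I.** For $\alpha\subset\beta$, the assignment of $X_\alpha\cup Y_\beta$ lies in a Reed–Solomon code of length $3dK$ and dimension $2dK$. In a uniform codeword, any $2dK$ coordinates are jointly uniform and determine the rest.
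- **Type II.** For every $\beta$, and every variable $j\notin Y_\beta\cup V_\beta$ whose color lies in $\beta$, the variables in $Y_\beta\cup V_\beta\cup\{j\}$ sum to zero.

The regions are all nonempty subsets of the constraint sets, and $G$ has an edge for every inclusion. Each constraint has potential $0$ when satisfied and $-\gamma$ otherwise. All other potentials vanish. The zero assignment satisfies every constraint, so $\ln Z\ge0$.

*The upper bound on $B$.* Give weight $\omega=1/\binom{K-1}{d}$ to each upward arc appearing in a path

$$\emptyset\to X_\alpha\to X_\alpha\cup Y_\beta\to Y_\beta\to Y_\beta\cup V_\beta\to Y_\beta\cup V_\beta\cup\{j\},\tag{9}$$

where $\alpha\subset\beta$ and the color of $j$ lies in $\beta$. The third step is downward, and the last is omitted if $j\in Y_\beta\cup V_\beta$. All other weights are zero.

If $j$ has color $t$, the $\binom{K-1}{d}$ paths with $t\notin\alpha$ and $\beta=\alpha\cup\{t\}$ are arc-disjoint and end in $R_j$. Hence $w\in W$.

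For beliefs in $L(G)$ supported on satisfying assignments, the second and last steps of (9) have zero conditional entropy. For such beliefs,

$$\frac{H_w(b)}{\ln q}\le\omega\Big(2dK\binom Kd+K\binom K{d+1}\Big)=\frac{2dK^2}{K-d}+\frac{K^2}{d+1}\le5d^3 .$$

As $\gamma\to\infty$, every limit point of the maximizers for $U(w)$ has this support, because $U(w)\ge0$ and $H_w$ is bounded. Since $\phi\le0$ and $H_w$ is continuous, a sufficiently large finite $\gamma$ gives $B\le U(w)\le6d^3\ln q$.

*Beliefs for the lower bound.* Give each constraint set the uniform distribution on its satisfying assignments. The intersection of a type I set with any other constraint set has at most $2dK$ variables. The intersection of a type II set with any other constraint set is a proper subset of it. All marginals on such intersections are thus uniform. Taking marginals therefore defines beliefs $b^\circ\in L(G)$, with $\langle\phi,b^\circ\rangle=0$.

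It suffices to prove $\tilde H(b^\circ)\ge\frac18K^2\ln q$ for every conditional entropy decomposition. Indeed, since $\mathcal R$ is closed under subsets, the chain rule writes each junction tree entropy as such a decomposition. A fractional covering satisfies

$$\sum_rc_rH(b_r^\circ)=\sum_i\sum_{r\in R_i}c_rH(x_i\mid x_{r\cap\{1,\dots,i-1\}})\ge\sum_i\min_{r\in R_i}H(x_i\mid x_{r\cap\{1,\dots,i-1\}}),$$

where conditional entropies are taken under $b^\circ$. The right side is again the value of a decomposition.

*Counting the terms of a decomposition.* Reveal the variables one at a time in the order of the decomposition. Call a variable *forced* if it lies in a type I set with at least $2dK$ earlier variables, or if it is the last variable of a type II set. Otherwise call it *paid*. Each paid variable contributes $\ln q$, and all other contributions are non-negative. We show that at least $K^2/8$ variables are paid.

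At any moment, call $\alpha$ *open* if at least $dK$ variables of $X_\alpha$ have been revealed. Call $\beta$ *open* if at most one variable of $Y_\beta\cup V_\beta$ is unrevealed. A color is *open* if it belongs to an open $\beta$. Just before a forced variable is revealed, one of the following holds:

- It lies in $X_\alpha\cup Y_\beta$, where $\alpha\subset\beta$ and $\alpha$ is open.
- It lies in $Y_\beta\cup V_\beta$, where $\beta$ is open.
- Its color is open.

Stop at the first moment when more than $K/4$ colors are open. Let $F$ be the set of colors that were open just before the last variable was revealed, so $|F|\le K/4$. At the stopping time, let $n_1$ count the open $\alpha$, let $n_2$ count the open $\beta$, and let $n_3$ count the open $\beta$ that contain no open $\alpha$.

For an open $\alpha$, the first $dK$ revealed variables of $X_\alpha$ were revealed while $\alpha$ was not yet open. At most $2d|F|\le dK/2$ of them have a color in $F$. So at least $dK/2$ variables of $X_\alpha$ are paid.

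For an open $\beta$, all but one of the variables of $Y_\beta\cup V_\beta$ were revealed while $\beta$ was not yet open. So at least $K-1-K/4\ge K/2$ variables of $V_\beta$ are paid. If $\beta$ contains no open $\alpha$, then in addition at least $dK-1-dK/4\ge dK/2$ variables of $Y_\beta$ are paid.

The blocks are disjoint, so at least $\frac K2(dn_1+n_2+dn_3)$ variables are paid. On the other hand, an open $\beta$ that contains an open $\alpha$ has just one color outside $\alpha$, and any other open $\beta$ has $d+1$ colors. The number of open colors is thus at most $dn_1+n_2+dn_3$. This number exceeds $K/4$, so at least $K^2/8$ variables are paid. □

Taking $d>48\Gamma$ gives $B'>\Gamma B$. Since $\ln Z\ge0$, it follows that $B'-\ln Z>\Gamma(B-\ln Z)$. This completes the proof of Theorem 1.

## 7 Related Work

Our starting point is [7], which proves convergence of block descent for positive covering numbers, and of a second algorithm that finds a descent direction among fractional coverings. It gives no bound on the total cost of tightening. Later analyses of message-passing give rates for fixed entropy weights [15, 11] and convergence of the messages at zero temperature [19]. These works do not enlarge the family of bounds. Theorem 1 enlarges it and bounds the cost of the joint optimization.

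Hypertree bounds, and the obstacle to tightening them, appear in [20]. Our result does not solve the maximum hypertree problem of [10]. It shows that the hypertree mixtures lie inside a tractable set whose points are all valid bounds. Cosson and Shah [2] proved the ratio $1/\kappa$ for mixtures of spanning trees. They noted that their argument extends to width $k$, but that the optimal distribution seems difficult to compute for $k>1$. Corollary 1 uses their argument and attains this one-sided ratio for every fixed $k$ without that distribution.

Conditional entropy decompositions were introduced in [3] and are closely related to weighted mini-buckets [12]. These methods work with prescribed orders. Joint optimization of weights and messages appears in [12, 17], and duals of conditional entropy programs appear in [4, 8]. Theorems 4 and 6 adapt these techniques. Conditions for concavity of signed entropy combinations are studied in [13], but concavity alone does not give an upper bound.

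The closest work to Theorem 2 comes from database theory. Im, Moseley, Ngo and Pruhs [9] characterize the valid inequalities with conditioning sets of size at most one by $n$ unit flows. For general constraints they define an order-dependent flow bound that improves on the chain bound of the same order. The idea of certifying an entropy bound by one flow per variable is theirs. Our contributions are the form of the inequality that contains all junction trees simultaneously, its use for tightening partition function bounds, the linear-time algorithm, and the separation of Theorem 9.

The proof of Theorem 2 combines the chain rule proof of Shearer's inequality [14] with the level sets of a monotone function, which also underlie Hannula's treatment of monotone set functions [6]. Keeping a flow computation local by giving each node its own terminal capacity is familiar from local clustering [16].

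## 8 Conclusions and Discussion

Fractional coverings and hypertrees belong to a single family of concave upper bounds, described by network flows on the region graph. The best bound in this family can be computed in polynomial time, and it can be far tighter than the best bound in the earlier families.

The results here are theoretical. The polynomial in Theorem 7 is large, and the models of Theorem 9 have large regions, so the gain on typical models remains to be measured. Alternating the block steps of Fig. 1 with the local flow steps of Fig. 2 may be faster in practice, but we have not analyzed that combination.

Finally, our bound dominates all junction trees, but is guaranteed to dominate conditional entropy decompositions only for a given list of orders. We do not know whether a polynomial-time upper bound on the partition function can dominate them for all orders on every model.

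## References

[1] F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 1986.

[2] R. Cosson and D. Shah. Quantifying variational approximation for the log-partition function. *COLT*, 2021. arXiv:2102.10196.

[3] A. Globerson and T. Jaakkola. Approximate inference using conditional entropy decompositions. *AISTATS*, 2007.

[4] A. Globerson and T. Jaakkola. Convergent propagation algorithms via oriented trees. *UAI*, 2007.

[5] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] M. Hannula. Information inequality problem over set functions. arXiv:2309.11818, 2023.

[7] T. Hazan, J. Peng and A. Shashua. Tightening fractional covering upper bounds on the partition function for high-order region graphs. *UAI*, 2012. arXiv:1210.4881.

[8] T. Hazan and A. Shashua. Norm-product belief propagation: primal-dual message-passing for approximate inference. *IEEE Trans. Inform. Theory*, 2010.

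[9] S. Im, B. Moseley, H. Ngo and K. Pruhs. Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. arXiv:2504.02770, 2025.

[10] D. Karger and N. Srebro. Learning Markov networks: maximum bounded tree-width graphs. *SODA*, 2001.

[11] J. Lee, A. Pacchiano, P. Bartlett and M. Jordan. Accelerated message passing for entropy-regularized MAP inference. *ICML*, 2020.

[12] Q. Liu and A. Ihler. Bounding the partition function using Hölder's inequality. *ICML*, 2011.

[13] P.-L. Loh and A. Wibisono. Concavity of reweighted Kikuchi approximation. *NIPS*, 2014.

[14] M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inform. Theory*, 2010.

[15] O. Meshi, T. Jaakkola and A. Globerson. Convergence rate analysis of MAP coordinate minimization algorithms. *NIPS*, 2012.

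[16] L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. *SODA*, 2014.

[17] W. Ping, Q. Liu and A. Ihler. Decomposition bounds for marginal MAP. *NIPS*, 2015.

[18] P. Raghavendra and D. Steurer. How to round any CSP. *FOCS*, 2009.

[19] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. *ICML*, 2024.

[20] M. Wainwright, T. Jaakkola and A. Willsky. A new class of upper bounds on the log partition function. *UAI*, 2002; *IEEE Trans. Inform. Theory*, 2005.

[21] M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.

[22] L. Zosin and S. Khuller. On directed Steiner trees. *SODA*, 2002.
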